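# The role of the group norm in variable selection for spatial semivarying coefficient models

Claude

*Autonomous unpublished manuscript*

**Abstract** A varying coefficient can be selected by penalizing the $L_r$ norm of its spline coefficients, weighted by the reciprocal of the same norm of a pilot estimate. We ask which effects this penalty can find, and how the answer depends on $r$. We consider regular convex M-type losses, a fixed number of bounded covariates, exponentially mixing lattice data and Hölder coefficients of order above $5/2$. For one weak variable, $1<r<\infty$ and deterministic tuning of order at most $\sqrt n$, we give a necessary and sufficient condition for detection. It involves $r$ only through $\max\{r,r/(r-1)\}$, so conjugate exponents detect the same effects and $r=2$ detects the fewest. Exact recovery of the model breaks this symmetry. With suitable tuning it holds once the relevant coefficients exceed a multiple of the noise level in $L_r$. Below that level there are designs in which the true model is absent from the whole regularization path. The norm that governs recovery is the one in the weight. With supremum-norm weights, every group $L_r$ penalty can recover the model at the minimax supremum-norm separation rate.

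**Keywords** Geostatistics · Variable selection · Adaptive group penalty · Dual norm · Detection boundary · Penalized M-type estimator

## 1 Introduction

In environmental and other spatial studies, a covariate may act only over a narrow range of an index variable. Its coefficient function then has very different sizes in different norms. In this paper we study how the norm used in a group penalty determines whether such a covariate is selected.

Adaptive weights were introduced by Zou (2006) and carried over to groups by Wang and Leng (2008). Spline versions were developed by Huang et al. (2010) for additive models, and by Noh et al. (2012), Tang et al. (2013) and Honda et al. (2019) for quantile varying coefficient models. For spatial data, Wang (2018) proposed a partially adaptive group $L_r$ penalized M-type estimator. He treated $r=1,2$ for fixed coefficient functions, reported similar numerical results for the two, and indicated that the theory extends to other $r$.

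To our knowledge, the signal conditions in this literature are sufficient conditions in the $L_2$ norm, and they do not compare exponents. Related comparisons exist in other settings. Negahban and Wainwright (2011) studied the nonadaptive supremum-norm penalty in multiple regression problems, and Zhang et al. (2008) used adaptive supremum-norm weights for classification. Butucea and Stepanova (2017) found selection boundaries under $L_2$ separation in white noise. Closest to our first theorem, Kock and Preinerstorfer (2023, 2024) characterized the alternatives against which a test based on one $p$-norm is consistent. The form of our detection criterion is theirs.

Our starting point is that an adaptive penalty uses two norms at once. A group is set to zero when the norm of its pilot estimate, multiplied by the *dual* norm of its score, falls below a threshold. Write $r'$ for the conjugate exponent of $r$, and let the weight use an exponent $s$ that may differ from $r$. Under conditions C1–C5 below, we obtain the following results.

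(I) For one weak variable and deterministic tuning of order at most $\sqrt n$, we characterize the detectable coefficient sequences when $t=\max(s,r')$ lies in $[2,\infty)$. The characterization depends only on $t$.

(II) For all $r,s\in[1,\infty]$, the worst-case threshold for exact recovery is a constant multiple of the noise level in $L_s$. The lower bound holds simultaneously for all tuning values.

(III) For $s=\infty$, a suitably tuned estimator recovers the model at the minimax supremum-norm rate. For fixed coefficients it remains equivalent to the oracle. The BIC of Wang (2018) removes this gain: it discards an effect that is small in $L_2$, whatever $r$ and $s$ are.

The main difficulty is that the detection boundary is decided by relative changes of order $K^{-1/2}$ in a product of two dependent norms, where $K$ is the number of splines. We therefore need a Gaussian approximation of this accuracy for a nonsmooth loss under spatial dependence. We then use the homogeneity of the product in place of a limit law for it.

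Section 2 gives the estimator and the main results. Section 3 derives explicit rates for localized effects. The proofs are in the Appendix.

## 2 Adaptive group penalized M-type estimator with two exponents

### 2.1 Model and estimator

On a rectangle $\mathcal I_n\subset\mathbb Z^N$ with $n$ sites we observe
$$Y_i=X_i^\top\alpha(U_i)+Z_i^\top\beta+\epsilon_i,\tag{1}$$
where $X_i\in\mathbb R^p$, $Z_i\in\mathbb R^q$ and $U_i\in[0,1]$. Put $W_i=(X_i^\top,Z_i^\top)^\top$. The field $(W_i,U_i,\epsilon_i)$ is strictly stationary. Its law, $p$, $q$ and $\beta$ are fixed, while $\alpha=(\alpha_1,\dots,\alpha_p)^\top$ may depend on $n$.

Let $\pi=(B_1,\dots,B_K)^\top$ be the B-spline basis of degree $\hbar$ with equally spaced knots, so that $\sum_jB_j=1$. Let $P$ be the $L_2[0,1]$ projection onto its span. We write $\|\cdot\|_t$ for the $L_t[0,1]$ norm, and
$$|v|_t=\Big(K^{-1}\sum_j|v_j|^t\Big)^{1/t},\qquad |v|_\infty=\max_j|v_j|,\qquad v\in\mathbb R^K.$$

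For $\xi=(\theta_1,\dots,\theta_p,\beta)$ with $\theta_k\in\mathbb R^K$, and a convex loss $\rho$, define
$$L(\xi)=\frac1n\sum_{i\in\mathcal I_n}\rho\Big(Y_i-\sum_kX_{ik}\pi(U_i)^\top\theta_k-Z_i^\top\beta\Big).$$
The pilot $\tilde\xi$ is any minimizer of $L$. For $r,s\in[1,\infty]$, the estimator $\hat\xi$ is any minimizer of
$$Q(\xi)=L(\xi)+\frac{\lambda}{n}\sum_{k=1}^p\frac{|\theta_k|_r}{|\tilde\theta_k|_s}+\frac{\lambda_Z}{n}\sum_{l=1}^q\frac{|\beta_l|}{|\tilde\beta_l|},\tag{2}$$
and $\hat\alpha_k=\pi^\top\hat\theta_k$. A zero denominator forces the corresponding component to vanish. For $s=r$, this is the estimator of Wang (2018) with the weights of his Sect. 2.3. The oracle $(\bar\alpha,\bar\beta)$ minimizes $L$ using only the relevant variables.

Finally, put
$$\sigma=(K/n)^{1/2},\qquad \nu_t=1\ \ (t<\infty),\qquad \nu_\infty=(\log K)^{1/2}.$$
The stochastic error of a spline estimate has order $\nu_t\sigma$ in $L_t$.

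### 2.2 The main results

Let $\Psi$ be the right derivative of $\rho$. The letters $c$ and $C$ denote positive constants.

**C1.** Every $\alpha_k$ lies in a fixed ball $\mathscr H$, centered at zero, of the Hölder space of order $\gamma$, where $5/2<\gamma\le\hbar+1$. Moreover, $K=n^{1/(2\gamma+1)+o(1)}$.

**C2.** If the events $E,E'$ are determined by disjoint finite sets of sites $\mathcal S,\mathcal S'$, then
$$|\Pr(EE')-\Pr(E)\Pr(E')|\le C(\#\mathcal S+\#\mathcal S')^Ce^{-c\,\mathrm{dist}(\mathcal S,\mathcal S')}.$$

**C3.** $W_0$ is bounded, and the eigenvalues of $E(W_0W_0^\top\mid U_0)$ are at least $c$. The density $f$ of $U_0$ takes values in $[c,C]$. The pairs $(U_0,U_i)$, $i\ne0$, have densities bounded by $C$.

**C4.** There is $b_0=b(W_0,U_0)\in[c,C]$ such that, for $|x|\le c$,
$$|E\{\Psi(\epsilon_0+x)\mid W_0,U_0\}-b_0x|\le Cx^2,\qquad \sup_v|\Psi(v+x)-\Psi(v)|\le C.$$
All moments of $\Psi(\epsilon_0)$ are finite. Also $E\{\Psi^2(\epsilon_0)\mid W_0,U_0\}\ge c$, and $E\{\Psi^2(\epsilon_0)\mid U_0,U_i\}\le C$ for all $i$.

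**C5.** $\Omega(u)=f(u)E(b_0W_0W_0^\top\mid U_0=u)$ is Lipschitz.

The bound $\gamma>5/2$ is the one that Wang (2018) imposes for planar data. Our conditions on the mixing prefactor, the design and the moments are stronger than his, and C5 is additional. Condition C4 covers least squares, quantile and Huber losses under the usual assumptions on the error density. Its upper moment bounds are automatic for the last two.

We begin with the *one-candidate setting*. Here $\alpha_1,\dots,\alpha_{p-1}$ are fixed nonzero functions, all $\beta_l$ are nonzero, and $\alpha_p$ is either $0$ or $h_n\in\mathscr H$. A tuning sequence *detects* $h_n$ if $\Pr(\hat\alpha_p\equiv0)$ tends to one when $\alpha_p=0$, and to zero when $\alpha_p=h_n$. Define
$$\Lambda_t(h)=\sqrt K\Big\{\Big(\frac{\|Ph\|_2}{\sigma}\Big)^2+\Big(\frac{\|Ph\|_t}{\sigma}\Big)^t\Big\}.$$

**Theorem 1 (Detection)** *Assume C1–C5 and the one-candidate setting. Let $\lambda$ and $\lambda_Z$ be deterministic and $O(\sqrt n)$. Put $t=\max(s,r')$ and suppose that $t\ge2$, as is always the case when $s=r$.*

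(I) *Let $t<\infty$ and $a_n\to\infty$. There is a sequence $\lambda\asymp K$ that detects every $h_n$ with $\Lambda_t(h_n)\ge a_n$.*

(II) *Let $t<\infty$ and $\Lambda_t(h_n)=O(1)$. If $\Pr(\hat\alpha_p\equiv0)\to1$ when $\alpha_p=0$, then also $\Pr(\hat\alpha_p\equiv0)\to1$ when $\alpha_p=h_n$.*

(III) *Let $t=\infty$ and $\lambda=\ell K\nu_s\nu_{r'}$, with $\ell$ a large enough constant. Then every $h_n$ with $\|Ph_n\|_\infty\ge C\ell\nu_\infty\sigma$ is detected.*

Passing to subsequences in (II), we see that for $2\le t<\infty$ some such tuning detects $h_n$ **if and only if** $\Lambda_t(h_n)\to\infty$. Take $s=r\in(1,\infty)$. Then $r$ and $r'$ detect exactly the same sequences. Since $\Lambda_2\le2\Lambda_t$, everything detected by $r=2$ is detected by every other such $r$. Section 3 shows that the inclusion is strict.

We next allow any number of weak or irrelevant variables among the $X_k$.

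**Theorem 2 (Exact recovery)** *Assume C1–C5 and let $r,s\in[1,\infty]$. There are constants $\ell_0,C_0$ with the following property. Let $\lambda=\ell K\nu_s\nu_{r'}$ with deterministic $\ell=\ell_n\ge\ell_0$, and let $K\le\lambda_Z=o(\sqrt n)$. Suppose that every nonzero $\alpha_k$ satisfies*
$$\|P\alpha_k\|_s\ge C_0\,\ell\,\nu_s\sigma.\tag{3}$$

(I) *With probability tending to one, exactly the relevant variables are selected in both parts of the model. Moreover, $\|\hat\alpha_k-P\alpha_k\|_{r'}=O_p(\nu_{r'}\sigma)$ for all $k$.*

(II) *If $\alpha$ is fixed and $\lambda=o(\sqrt n)$, then (3) holds automatically for large $n$, and*
$$\hat\beta-\bar\beta=o_p(n^{-1/2}),\qquad \|\hat\alpha_k-\bar\alpha_k\|_2=o_p(\sigma).$$

By (II), fixed coefficient functions cannot distinguish between the exponents to first order. This agrees with the simulations of Wang (2018).

Condition (3) does not involve $r$, and it cannot be weakened for all designs. To see this, let $(U_i,\epsilon_i)$ be any field satisfying C2–C5 with $W\equiv1$. Independently of it, let the vectors $V_i$ be i.i.d. and uniform on $\{-1,1\}^4$. For $\varepsilon>0$ take $p=4$, $q=0$ and, at each site,
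$$X_1=V_1,\quad X_2=V_1+V_2,\quad X_3=V_1+V_2+\varepsilon V_3,\quad X_4=V_3+\varepsilon V_4.\tag{4}$$
This design satisfies C2–C5.

**Theorem 3 (Failure along the whole path)** *Assume C1, and fix $r,s\in[1,\infty]$ and $M>0$. There is a fixed $\varepsilon>0$ for which the following holds in design (4). If*
$$\alpha_2=\alpha_3=\alpha_4=0,\qquad \alpha_1\ne0,\qquad \|P\alpha_1\|_s\le M\nu_s\sigma,$$
*then, with probability tending to one, there is no $\lambda\ge0$ at which a minimizer of (2) selects exactly $X_1$.*

**Remark 1** For $s=r$, Theorems 1–3 rank the exponents in two different ways. Detection is symmetric under $r\leftrightarrow r'$, whereas worst-case recovery improves as $r$ increases. In particular, $r=1$ detects narrow effects but has the most demanding recovery condition. An effect that is small in $L_s$ receives a weight of the same order as a null variable. The adaptive estimator then faces the obstruction known for the nonadaptive lasso (Zhao and Yu 2006; Bach 2008).

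### 2.3 Issues in practical implementation

Changing $s$ changes only the weights. For the quantile loss, the choice $(r,s)=(1,\infty)$ can therefore be computed by the linear program of Wang (2018).

The sequence in Theorem 1(I) and the constant $\ell_0$ depend on the law of the data. A feasible choice in Theorem 2 is any slowly diverging $\ell_n$, at the cost of that factor in (3).

Wang (2018) instead tunes by minimizing
$$\mathrm{BIC}=\log L(\hat\xi)+\mathrm{DF}_v\,\sigma^2\log(n/K)+\mathrm{DF}_c\,n^{-1}\log n,$$
where $\mathrm{DF}_v$ and $\mathrm{DF}_c$ count the selected varying and constant coefficients. This brings back an $L_2$ requirement.

**Proposition 1** *Assume C1–C5 and the one-candidate setting, with $\rho\ge0$ and $0<E\rho(\epsilon_0)<\infty$. Let $r,s\in[1,\infty]$ and $\|P\alpha_p\|_2=o(\sigma\sqrt{\log n})$. With probability tending to one, the fit with $(\lambda,\lambda_Z)=(\sqrt n,0)$ omits $X_p$ and has a smaller BIC than every fit that retains $X_p$.*

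## 3 Explicit rates for localized effects

We now ask how high a coefficient function must be in order to be found, whatever its shape.

**Corollary 1** *Assume C1–C5. In (I) and (II) let $K\asymp n^{1/(2\gamma+1)}$.*

(I) *In the setting of Theorem 1 with $2\le t<\infty$, some tuning detects all $h_n\in\mathscr H$ with $\|h_n\|_\infty\ge e_n$, where $e_n\to0$, if and only if*
$$e_n\big/\sigma^{(2\gamma t+1)/(2\gamma t+2)}\to\infty.$$

(II) *Let $s<\infty$ and tune as in Theorem 2 with $\ell=\ell_0$. Exact recovery holds if all nonzero $\alpha_k$ have $\|\alpha_k\|_\infty\ge C\sigma^{\gamma s/(\gamma s+1)}$. In design (4) with small $\varepsilon$, it fails along the whole path for some $\alpha_1$ whose height has this order.*

(III) *Let $s=\infty$ and $K\asymp(n/\log n)^{1/(2\gamma+1)}$, and tune as in (II). Put $e_n^*=(\log n/n)^{\gamma/(2\gamma+1)}$. For every $r$, exact recovery holds if all nonzero $\alpha_k$ have $\|\alpha_k\|_\infty\ge Ce_n^*$. For $r=1$, in addition, $\|\hat\alpha_k-\alpha_k\|_\infty=O_p(e_n^*)$. With independent sites and standard normal errors independent of the covariates, no procedure detects all functions of height $ce_n^*$ when $c$ is small.*

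The rate $e_n^*$ is the classical supremum-norm testing rate (Lepski and Tsybakov 2000). The content of (III) is that the convex estimator (2) attains it under spatial dependence, while by (II) finite $s$ loses a power of $n$ at the usual order of $K$.

**Table 1** Exponents $a$ in the critical height $n^{-a}$ for $\gamma=3$ and $s=r$. Larger is better. The entries $3/7$ ignore logarithms and equal the minimax exponent for Gaussian errors.

| $r$ | $1$ | $4/3$ | $2$ | $4$ | $\infty$ |
|---|---|---|---|---|---|
| Detection of one variable | $3/7$ | $75/182$ | $39/98$ | $75/182$ | $3/7$ |
| Worst-case exact recovery | $9/28$ | $12/35$ | $18/49$ | $36/91$ | $3/7$ |

## 4 Appendix

We write w.h.p. for "with probability tending to one". Constants do not depend on $n$.

Regard $\xi$ as $p+q$ blocks $\xi_k$, of which $p$ are spline blocks and $q$ are scalars. For a scalar, $|\cdot|_t$ is the absolute value. Put
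$$|\xi|_t=\max_k|\xi_k|_t,\qquad \langle\xi,\xi'\rangle=K^{-1}\sum_k\theta_k^\top\theta_k'+\beta^\top\beta',\qquad \|\xi\|^2=\langle\xi,\xi\rangle.$$
The norm $|v|_t$ is nondecreasing in $t$, and $|v|_\infty\le K^{1/2}|v|_2\le K|v|_1$. In vector equations, $O(\cdot)$ and $o_p(\cdot)$ refer to $|\cdot|_\infty$.

Let $m_i$ have blocks $KX_{ik}\pi(U_i)$ and $Z_{il}$, so that the fitted value at site $i$ is $\langle m_i,\xi\rangle$. Let $\xi^\circ$ consist of the spline coefficients $\theta^\circ_k$ of $P\alpha_k$ and the true $\beta$. Define
$$R_i=X_i^\top(\alpha-P\alpha)(U_i),\qquad S=\frac1n\sum_im_i\Psi(\epsilon_i),\qquad G\xi=E\{b_0m_0\langle m_0,\xi\rangle\}.$$
By C1, $\sigma=K^{-\gamma+o(1)}$. Fix $0<\kappa<\min\{1/2,(\gamma-5/2)/3\}$ and put
$$\delta=\sigma K^{1+\kappa},\qquad \eta=\sigma K^{-1/2-\kappa},\qquad \mathcal B=\{\xi:|\xi-\xi^\circ|_\infty\le\delta\},\qquad D=\lceil\log^2n\rceil.$$

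A *score* at $\xi$ is any vector $g=n^{-1}\sum_im_i\psi_i$ with $\psi_i\in\partial\rho(Y_i-\langle m_i,\xi\rangle)$. The scores are the negatives of the subgradients of $L$.

Write the penalty as $\sum_k\omega_k|\xi_k|_r$. For a set $A$ of blocks, an *$A$-minimizer* minimizes $Q$ among vectors supported on $A$. Every $A$-minimizer $\xi$ has a score $g$ such that, for $k\in A$,
$$|g_k|_{r'}\le\omega_k,\quad\text{with equality if }\xi_k\ne0.\tag{5}$$
This score can be chosen with $g_k\in\partial(\omega_k|\cdot|_r)(\xi_k)$ for $k\in A$. Convexity then gives
$$Q(\xi')-Q(\xi)\ge\sum_{k\notin A}(\omega_k-|g_k|_{r'})|\xi_k'|_r.$$
Consequently,
$$|g_k|_{r'}<\omega_k\ \text{ for all }k\notin A\quad\Longrightarrow\quad\text{the minimizers of }Q\text{ are the }A\text{-minimizers}.\tag{6}$$
This is the primal–dual witness argument of Wainwright (2009).

We use three published facts. First, $\|\pi^\top v\|_t\asymp|v|_t$ for all $t$. Second, functions in $\mathscr H$ have spline approximations with uniform error $O(K^{-\gamma})$ (for both, see Schumaker 1981). Third, consider symmetric matrices with fixed bandwidth and spectrum in $[c,C]$. The entries of their inverses decay exponentially away from the diagonal, uniformly in the dimension (Demko et al. 1984).

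**Lemma 1** *For every $A$, the operator $G_{AA}$ is self-adjoint with spectrum in $[c,C]$. The operators $G$, $G_{AA}^{-1}$, $H=\{(G^{-1})_{pp}\}^{-1}$ and $H^{-1}$ are bounded in every norm $|\cdot|_t$. The projection $P$ is bounded on every $L_t$. Finally, $|R_0|\le CK^{-\gamma}$ and $E(b_0m_0R_0)=O(K^{-\gamma-1})$.*

*Proof* By C3 and spline stability, $\langle\xi,G\xi\rangle\asymp\|\xi\|^2$. When the coordinates are ordered by knot, the spline part of $G_{AA}$ is a band matrix. It and its inverse are therefore bounded in every $|\cdot|_t$.

The two off-diagonal parts of $G_{AA}$ are bounded from the scalar blocks to $|\cdot|_\infty$, and from $|\cdot|_1$ to the scalar blocks. The Schur complement on the scalar blocks has fixed dimension and spectrum in $[c,C]$. Block inversion now bounds $G_{AA}^{-1}$. It also bounds $H$, because $H=G_{pp}-G_{pA}G_{AA}^{-1}G_{Ap}$ with $A$ the set of blocks other than $p$.

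The band matrix argument applied to $K\int\pi\pi^\top$ bounds $P$. Hence $\|\alpha_k-P\alpha_k\|_\infty\le CK^{-\gamma}$. Next,
$$E\{KB_j(U_0)W_{0k}b_0R_0\}=\sum_{k'\le p}K\int B_j\Omega_{kk'}(\alpha_{k'}-P\alpha_{k'}).$$
By orthogonality we may subtract from $\Omega$ its value at a point in the support of $B_j$. Then C5 gives the bound $O(K^{-\gamma-1})$. The scalar coordinates of $E(b_0m_0R_0)$ are averages over $j$ of these quantities. □

The next lemma is a uniform Bahadur expansion. Cattaneo et al. (2024) give such expansions, and Gaussian couplings, for independent data.

**Lemma 2** *W.h.p., every score $g$ at every $\xi\in\mathcal B$ satisfies*
$$g=S-G(\xi-\xi^\circ)+O(\eta).\tag{7}$$

*Proof* Each coordinate of $m_i$ is of the form $a_i=KW_{ik}B_j(U_i)$, or is an average over $j$ of such terms. So it suffices to treat one $a_i$, uniformly in $j$ and $k$. We have $|a_i|\le CK$, $E|a_i|\le C$ and $Ea_i^2\le CK$.

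The residual at $\xi$ is $\epsilon_i+d_i(\xi)$, where $d_i(\xi)=R_i-\langle m_i,\xi-\xi^\circ\rangle=O(\delta)$. On $\{a_i\ne0\}$ it depends on a fixed, bounded set of coordinates of $\xi$. Cover the range of these coordinates by a grid of mesh $1/n$, which has at most $n^C$ points. If $\xi'$ is the grid point nearest to $\xi$, monotonicity places $\psi_i$ between the two values $\Psi(\epsilon_i+d_i(\xi')\pm C/n)$.

Split $a_i$ into its positive and negative parts $a_i^\pm$. It remains to study at most $n^C$ averages of variables
$$\chi_i=a_i^\pm\{\Psi(\epsilon_i+d_i(\xi')\pm C/n)-\Psi(\epsilon_i)\},$$
with all combinations of signs. By C4 and monotonicity of $\Psi$,
$$|\chi_i|\le CK,\qquad E\chi_i^2\le CK\delta,\qquad E\chi_0=E\{a_0^\pm b_0d_0(\xi)\}+O(\delta^2+n^{-1}).$$

Divide the sites into $D^N$ classes whose points are at least $D$ apart, and fix an integer $M$. By C2, mixed moments of order $2M$ within a class factorize over distinct sites, up to an error smaller than every power of $1/n$. So the $2M$th moment of a centered class sum differs by $o(1)$ from that of independent copies. Rosenthal's inequality gives
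$$\Big\|\frac1n\sum_i(\chi_i-E\chi_i)\Big\|_{L^{2M}}\le C_MD^N\big(\sigma\sqrt\delta+\sigma^2n^{1/(2M)}\big).$$

By the choice of $\kappa$, each of $\sigma\sqrt\delta$, $\sigma^2$, $\delta^2$ and $K^{-\gamma-1}$ is at most $\eta K^{-c}$. For large $M$, Markov's inequality and a union bound show that w.h.p. all the centered averages are at most $\eta$ in absolute value. The means combine to $E(b_0m_0R_0)-G(\xi-\xi^\circ)$, and Lemma 1 completes the proof. □

Call a centered Gaussian vector $y\in\mathbb R^K$ *regular* if
$$\mathrm{Cov}(y)\le CI,\qquad \mathrm{Var}(y_j)\ge c,\qquad \mathrm{Var}(y_j-y_{j'})\ge c\quad(j\ne j').$$

**Lemma 3** *On an enlarged probability space there is a centered Gaussian vector $\zeta$, with the covariance of $S/\sigma$, such that*
$$S/\sigma=\zeta+o_p(K^{-1/2}).$$
*For large $n$, the spline blocks of $\zeta$ and $G_{AA}^{-1}\zeta_A$, and the vector $H(G^{-1}\zeta)_p$, are regular. The scalar blocks of $\zeta$ and $G_{AA}^{-1}\zeta_A$ are $O_p(K^{-1/2})$.*

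*Proof* *Coupling.* We use Gaussian interpolation as in Röllin (2013). Write $S/\sigma=\sum_ix_i$. The Euclidean norm of $x_i$ is at most $C\sigma|\Psi(\epsilon_i)|$.

Let $z$ be an independent standard Gaussian vector and put $\tau=K^{-1/2-\kappa}$. For a Borel set $E$, let $\phi(x)=\Pr(x+\tau z\in E)$. For $j\le3$, the $j$th derivatives of $\phi$ along unit vectors are bounded by $C\tau^{-j}$, whatever the dimension.

For the moment take $\zeta$ independent of the data, and put $F_u=\sqrt u\sum_ix_i+\sqrt{1-u}\,\zeta$. Gaussian integration by parts gives
$$2\frac{d}{du}E\phi(F_u)=\sum_i\Big[u^{-1/2}E\{\nabla\phi(F_u)\cdot x_i\}-E\nabla^2\phi(F_u)\cdot\sum_{i'}E(x_i\otimes x_{i'})\Big].\tag{8}$$
Let $x_i'$ and $x_i''$ be the sums of the $x_{i'}$ over the sites within distance $D$ and $2D$ of $i$. By Taylor's formula,
$$\nabla\phi(F_u)\cdot x_i=\nabla\phi(F_u-\sqrt u\,x_i')\cdot x_i+\sqrt u\,\nabla^2\phi(F_u-\sqrt u\,x_i'')\cdot(x_i\otimes x_i')+\sqrt u\,\mathrm{Rem}_i,$$
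with $E|\mathrm{Rem}_i|\le C\tau^{-3}D^{2N}\sigma^3$.

Apply C2 and the covariance inequality for mixing variables with fourth moments. Up to errors smaller than every power of $1/n$, three things follow. The first term has mean zero. The expectation of the second term factorizes. The terms in (8) with $i'$ farther than $D$ from $i$ vanish. Restoring $x_i''$ in the factorized term costs another $C\tau^{-3}D^{2N}\sigma^3$, and that term then cancels in (8).

Integrating over $u$, we obtain, uniformly in $E$,
$$|E\phi(S/\sigma)-E\phi(\zeta)|\le Cn\sigma^3\tau^{-3}D^{2N}+o(1)=K^{5/2+3\kappa-\gamma+o(1)}+o(1)\to0.$$
Thus $S/\sigma+\tau z$ and $\zeta+\tau z$ merge in total variation. A maximal coupling gives $S/\sigma+\tau z=\zeta+\tau z'$ w.h.p., with $z'$ standard Gaussian. Since $\tau\sqrt{\log K}=o(K^{-1/2})$, the first claim follows.

*Covariance.* For functions $v,v':[0,1]\to\mathbb R^{p+q}$, put
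$$c_i(v,v')=E\{\Psi(\epsilon_0)W_0^\top v(U_0)\,\Psi(\epsilon_i)W_i^\top v'(U_i)\}.$$
For $i\ne0$, C3 and C4 give $|c_i|\le C\|v\|_1\|v'\|_1$, while C2 gives $|c_i|\le Ce^{-c|i|}\|v\|_\infty\|v'\|_\infty$. By the Riesz–Thorin theorem,
$$|c_i|\le Ce^{-c|i|/4}\|v\|_{4/3}\|v'\|_{4/3}.$$
Also $c_0(v,v)\asymp\|v\|_2^2$. Take $v=(\pi^\top\theta_1,\dots,\pi^\top\theta_p,\beta)$ and sum over $i$. This yields
$$c\|\xi\|^2-C|\xi|_{4/3}^2\le K\,\mathrm{Var}\langle\zeta,\xi\rangle\le C\|\xi\|^2,$$
which settles the scalar blocks.

Each of the listed vectors has the form $F\zeta$. By Lemma 1, the adjoint satisfies $\|F^*a\|\asymp|a|_2$ and $|F^*a|_{4/3}\le C|a|_{4/3}$ for $a\in\mathbb R^K$. Since $a^\top F\zeta=K\langle\zeta,F^*a\rangle$,
$$c\,a^\top a-CK|a|_{4/3}^2\le\mathrm{Var}(a^\top F\zeta)\le C\,a^\top a.$$
If $a$ has at most two nonzero entries, each equal to $\pm1$, then $K|a|_{4/3}^2=O(K^{-1/2})$. Regularity follows. □

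For $t<\infty$, define
$$\mathcal D_t(v)=K^{-1}\sum_j\big(v_j^2\,\mathrm I_{|v_j|\le1}+|v_j|^t\,\mathrm I_{|v_j|>1}\big).$$
This is nondecreasing in $t$, and $\mathcal D_t(v)\asymp|v|_2^2+|v|_t^t$ for $t\ge2$. Part (I) of the next lemma adapts a calculation of Kock and Preinerstorfer (2023) to correlated coordinates.

**Lemma 4** *Let $y$ be regular and let $v=v_n$ be deterministic.*

(I) *For $1\le t<\infty$, $E|y|_t^t\asymp1$ and*
$$|v+y|_t^t=E|y|_t^t+\Delta\{1+o_p(1)\}+O_p(K^{-1/2}),\qquad \Delta\asymp\mathcal D_t(v).$$

(II) *For $1\le t\le\infty$, w.h.p. $c(|v|_t+\nu_t)\le|v+y|_t\le C(|v|_t+\nu_t)$, with constants not depending on $v$.*

*Proof* The function $x\mapsto E|x+y_j|^t-E|y_j|^t$ is even and smooth, has a positive second derivative, and grows like $|x|^t$. The variances lie in $[c,C]$. Hence the mean shift $\Delta$ has order $\mathcal D_t(v)$.

Let $a=\max(1/2,1-1/t)<1$. By the Gaussian Poincaré inequality,
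$$\mathrm{Var}(|v+y|_t^t)\le CK^{-2}\sum_j(1+|v_j|^{2t-2})\le CK^{-1}+CK^{-2}\{K\mathcal D_t(v)+\sqrt K\}^{2a}.$$
The standard deviation is thus $O(K^{-1/2})+o(\mathcal D_t(v))$, which proves (I).

W.h.p. $|y|_t\asymp\nu_t$. For finite $t$ this follows from (I). For $t=\infty$ it follows from a union bound, Sudakov's inequality and Gaussian concentration. Anderson's inequality then gives $|v+y|_t\ge c\nu_t$ w.h.p. Combining this with the triangle inequality proves (II). □

**Lemma 5** *W.h.p. the following holds simultaneously for all weights $\omega_k\ge0$ and all $A$. Suppose that some $\xi^1$ supported on $A$ satisfies*
$$\|\xi^1-\xi^\circ\|\le\sigma K^{(1+\kappa)/2},\qquad \omega_k\le\sigma K^{\kappa/2}\ \text{ whenever }\xi^1_k\ne0.$$
*Then $A$-minimizers exist, and they all lie in $\mathcal B$.*

*Proof* Put $\varrho=\sigma K^{1/2+\kappa}/2$. The ball $\|\xi-\xi^1\|\le\varrho$ is contained in $\mathcal B$. Lemmas 3 and 4 give $\|S\|\le C\sigma$ w.h.p. Integrating (7) along a radius, we find on the boundary of the ball that
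$$L(\xi)-L(\xi^1)\ge c\varrho^2-C\varrho\,\sigma K^{(1+\kappa)/2}.$$
The penalty can decrease only in blocks where $\xi^1_k\ne0$, and by at most $C\sigma K^{\kappa/2}K^{1/2}\varrho$. So $Q(\xi)>Q(\xi^1)$ on the boundary, and convexity finishes the proof. □

Apply Lemma 5 with zero weights and $\xi^1=\xi^\circ$, and then use (7) and Lemma 3. With $A$ the set of relevant blocks, we obtain
$$\tilde\xi=\xi^\circ+\sigma G^{-1}\zeta+o_p(\sigma K^{-1/2}),\qquad \bar\xi_A=\xi^\circ_A+\sigma G_{AA}^{-1}\zeta_A+o_p(\sigma K^{-1/2}).\tag{9}$$

*Proof of Theorem 1* Put $\mu=\theta_p^\circ/\sigma$, $y=(G^{-1}\zeta)_p$ and
$$T(\mu)=|\mu+y|_s\,|H(\mu+y)|_{r'}.$$
By (9), w.h.p. $\omega_k\le Cn^{-1/2}=C\sigma K^{-1/2}$ for all $k\ne p$.

Let $\xi\in\mathcal B$ have $\xi_p=0$, and let $g$ be a score at $\xi$ that satisfies (5) for $k\ne p$. Multiply (7) by $G^{-1}$ and take block $p$. By Lemmas 1 and 3, w.h.p.
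$$|g_p-\sigma H(\mu+y)|_{r'}\le C\sigma K^{-1/2}.$$
Both factors of $T(\mu)$ are bounded below w.h.p., by Lemma 4(II). Using (9) for $\omega_p$, we obtain w.h.p.
$$1-CK^{-1/2}\le\frac{n|g_p|_{r'}|\tilde\theta_p|_s}{K\,T(\mu)}\le1+CK^{-1/2}.$$
It matters below that $C$ is a fixed constant here. We draw two consequences, each valid w.h.p.

(a) If $|\mu|_2\le K^{1/2}$ and $(1+CK^{-1/2})T(\mu)<\lambda/K$, then $\hat\theta_p=0$. To see this, let $A$ be the set of blocks other than $p$. Apply Lemma 5 with $\xi^1$ equal to $\xi^\circ$ with block $p$ set to zero, and then apply (6).

(b) Suppose that $\mu=0$ or $\lambda\le CK\log K$. If $\hat\theta_p=0$, then $(1-CK^{-1/2})T(\mu)\le\lambda/K$. Indeed, in the second case $\omega_p\le C\sigma\log K$. So in both cases Lemma 5, with $\xi^1=\xi^\circ$, puts $\hat\xi$ in $\mathcal B$, and (5) applies.

Now let $t<\infty$. Lemma 1 and spline stability give
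$$\mathcal D_t(\mu)\asymp\mathcal D_t(H\mu)\asymp K^{-1/2}\Lambda_t(\alpha_p).\tag{10}$$
Put $T_*=(E|y|_s^s)^{1/s}(E|Hy|_{r'}^{r'})^{1/r'}$, which has order one. By Lemma 4(I), $T(0)=T_*\{1+O_p(K^{-1/2})\}$.

(I) One of the two factors of $T(\mu)$ has exponent $t$, and the mean shift of the other is nonnegative. By Lemma 4(I) and (10), w.h.p.
$$T(\mu)\ge T_*\big[1+cK^{-1/2}\min\{\Lambda_t(h_n),\sqrt K\}-O_p(K^{-1/2})\big].$$
Take $\lambda=KT_*\{1+K^{-1/2}\min(a_n,\sqrt K)^{1/2}\}$. Then (a) gives $\hat\theta_p=0$ w.h.p. when $\alpha_p=0$, and (b) gives $\hat\theta_p\ne0$ w.h.p. when $\alpha_p=h_n$.

(II) By the hypothesis and (b), w.h.p. $T(0)\le(1+CK^{-1/2})\lambda/K$.

Write $y$ as a linear image of a vector with law $N(0,I_K)$. For fixed $M$, put $a=(1+MK^{-1/2})^2$. The likelihood ratio of $N(0,aI_K)$ to $N(0,I_K)$ has second moment $\{1-(a-1)^2\}^{-K/2}=O(1)$. Since $T(0)$ is homogeneous of degree two in $y$, the Cauchy–Schwarz inequality gives, for all $x$ and large $K$,
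$$\Pr\{aT(0)>x\}\le C_M\Pr\{T(0)>x\}^{1/2}.$$
It follows that, for *every* fixed $M$, w.h.p. $(1+MK^{-1/2})T(0)\le\lambda/K$.

If $\Lambda_t(h_n)=O(1)$, then (10) and the monotonicity of $\mathcal D_t$ in $t$ show that $\mathcal D_s(\mu)$ and $\mathcal D_{r'}(H\mu)$ are $O(K^{-1/2})$. Hence $T(\mu)=T(0)\{1+O_p(K^{-1/2})\}$. The law of $y$ does not depend on $\alpha_p$. Letting $n\to\infty$ and then $M\to\infty$, we conclude that the condition in (a) holds w.h.p.

(III) By Lemmas 1 and 4(II), w.h.p.
$$T(\mu)\asymp(|\mu|_s+\nu_s)(|\mu|_{r'}+\nu_{r'}).$$
For large $\ell$, (a) applies when $\mu=0$. One of $s$ and $r'$ is infinite, so (b) excludes $\hat\theta_p=0$ when $|\mu|_\infty\ge C\ell\nu_\infty$. □

*Proof of Theorem 2* Let $A$ be the set of relevant blocks. The constants $c,C$ in this proof do not depend on $\ell$ or on $C_0\ge1$.

By (3), (9) and Lemma 4(II), w.h.p. the spline blocks satisfy
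$$\omega_k\le C\nu_{r'}\sigma/C_0\quad(k\in A),\qquad \omega_k\ge c\,\ell\,\nu_{r'}\sigma\quad(k\notin A).$$
A relevant scalar block has $\omega_k=o_p(n^{-1/2})$. An irrelevant one has $\tilde\xi_k=O_p(n^{-1/2})$, and so
$$\nu_{r'}\sigma/\omega_k=O_p(\nu_{r'}\sqrt K/\lambda_Z)=o_p(1).$$

By Lemma 5, every $A$-minimizer $\xi$ lies in $\mathcal B$. Let $g$ be its score from (5). Subtracting the expansions (7) at $\xi$ and at $\bar\xi$ gives $\xi_A-\bar\xi_A=-G_{AA}^{-1}g_A+O(\eta)$. Thus
$$|\xi-\bar\xi|_{r'}\le C\max_{k\in A}\omega_k+C\eta.\tag{11}$$

By (9) and Lemma 4(II), w.h.p. $|\bar\theta_k|_{r'}\ge c\nu_{r'}\sigma$ for each relevant spline block. For large $C_0$, (11) therefore shows that these blocks of $\xi$ are nonzero. The relevant scalar blocks are nonzero because they converge to nonzero limits.

Moreover, (9) and (11) give $|\xi-\xi^\circ|_{r'}\le C\nu_{r'}\sigma$ w.h.p. Then (7) gives $|g|_{r'}\le C\nu_{r'}\sigma$. For large $\ell_0$, this is strictly smaller than every $\omega_k$ with $k\notin A$. Now (6) proves (I).

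In (II), $\ell\nu_s\sigma\le\lambda\sigma/K\to0$, so (3) holds. All weights in $A$ are $o_p(n^{-1/2})$, and $\eta=o(n^{-1/2})$. By (11), $|\hat\xi-\bar\xi|_1=o_p(n^{-1/2})$. The claims follow, since $|v|_2\le K^{1/2}|v|_1$ and $K^{1/2}n^{-1/2}=\sigma$. □

*Proof of Theorem 3* We apply the lemmas to the model with covariates $V$. Their constants then do not depend on $\varepsilon$, and $G$ is block diagonal. The spline coefficients $\vartheta$ in that model are related to $\theta$ by
$$\theta_1=\vartheta_1-\vartheta_2,\qquad \theta_2=\vartheta_2-\theta_3,\qquad \theta_3=\vartheta_3/\varepsilon-\vartheta_4/\varepsilon^2,\qquad \theta_4=\vartheta_4/\varepsilon.$$
The true coefficient functions are $(\alpha_1,0,0,0)$ in both models. By (9) and Lemma 4(II), for small $\varepsilon$ we have w.h.p.
$$|\tilde\theta_1|_s\le C(1+M)\nu_s\sigma,\qquad \min(|\tilde\theta_2|_s,|\tilde\theta_3|_s)\ge c\,\nu_s\sigma/\varepsilon^2.$$
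Put $x=\lambda/(n\nu_s\sigma)$. Then, for all $\lambda$,
$$\omega_1\ge cx/(1+M),\qquad \omega_2,\omega_3\le C\varepsilon^2x.$$

Suppose that a minimizer selects exactly $X_1$. It is then a $\{1\}$-minimizer in the $V$-model, with weight $\omega_1$. Since $\|\xi^\circ\|\le CMK^{1/2}\nu_s\sigma$, Lemma 5 with $\xi^1=0$ puts it in $\mathcal B$, whatever $\lambda$ is.

Let $g$ be its score from (5), and let $g^V$ be the corresponding score in the $V$-model. By (4),
$$g_2-g_1=g_2^V,\qquad g_3-g_2=\varepsilon g_3^V.$$
By (7), $g_k^V=S_k+O(\eta)$ for $k=2,3$. Hence $|g_k^V|_{r'}\asymp\nu_{r'}\sigma$ on an event that does not depend on $\lambda$ and holds w.h.p.

First, (5) gives
$$c\,\varepsilon\nu_{r'}\sigma\le|g_3-g_2|_{r'}\le\omega_2+\omega_3\le C\varepsilon^2x.$$
So $x>0$ and $\nu_{r'}\sigma\le C\varepsilon x$. Second, the equality case of (5) gives
$$\frac{cx}{1+M}\le|g_1|_{r'}\le\omega_2+C\nu_{r'}\sigma\le C\varepsilon x.$$
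This is impossible for small $\varepsilon$. □

*Proof of Proposition 1* Here $|\mu|_2^2=o(\log n)$. Hence w.h.p. $T(\mu)\le CK\log n$, which is $o(\sqrt n/K)$. By (a) in the proof of Theorem 1, the stated fit has $\hat\theta_p=0$, and by Lemma 5 it lies in $\mathcal B$.

For $k\ne p$, its score satisfies $|g_k|_2\le K^{1/2}\omega_k\le C\sigma$. By (7), $G(\tilde\xi-\hat\xi)=g+O(\eta)$. Solving this equation on the blocks other than $p$ gives
$$\|\hat\xi-\tilde\xi\|\le C(|\tilde\theta_p|_2+\sigma)=o_p(\sigma\sqrt{\log n}).$$
Integrating (7) from $\tilde\xi$ yields, for $\xi\in\mathcal B$,
$$L(\xi)-L(\tilde\xi)=\tfrac12\langle\xi-\tilde\xi,G(\xi-\tilde\xi)\rangle+O(\eta\|\xi-\tilde\xi\|).\tag{12}$$
So $L(\hat\xi)-L(\tilde\xi)=o_p(\sigma^2\log n)$. Also $L(\tilde\xi)\to E\rho(\epsilon_0)>0$ in probability, by (12), the bound on $R_i$ and the law of large numbers.

A competing fit with all blocks nonzero has loss at least $L(\tilde\xi)$, and it pays an additional $\sigma^2\log(n/K)$. Its BIC is therefore larger w.h.p.

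A competing fit that omits a block other than $p$ is at distance at least $c$ from $\tilde\xi$. Apply (12) on the sphere about $\tilde\xi$ of radius $\varrho$, with $\varrho$ as in Lemma 5. By convexity, the loss of this fit exceeds $L(\tilde\xi)$ by at least $c\varrho^2$. Since $\varrho^2/(\sigma^2\log n)\to\infty$, its BIC is also larger w.h.p. □

*Proof of Corollary 1* Let $h\in\mathscr H$ have height $e=\|h\|_\infty\ge CK^{-\gamma}$. Let $P'$ be the projection onto a spline space whose dimension $J$ is a large multiple of $e^{-1/\gamma}$. By Lemma 1, $\|h-P'Ph\|_\infty\le e/2$. Spline stability then gives
$$e/2\le\|P'Ph\|_\infty\le CJ^{1/t}\|Ph\|_t,\qquad\text{so}\qquad \|Ph\|_t\ge c\,e^{1+1/(\gamma t)}.\tag{13}$$
Conversely, for every small $e$, the ball $\mathscr H$ contains smooth bumps of height $e$ and width of order $e^{1/\gamma}$. For these, $\|Ph\|_t\le Ce^{1+1/(\gamma t)}$.

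In (I) and (II), $\sigma\asymp K^{-\gamma}$. For $e/\sigma\ge C$, (13) gives
$$\Lambda_t(h)\ge cK^{-1/2}(e/\sigma)^{t+1/\gamma}.$$
For bumps, $\Lambda_t(h)\le CK^{-1/2}\max(1,e/\sigma)^{t+1/\gamma}$. Theorem 1 now gives (I). Part (II) follows from the same two bounds on $\|Ph\|_s$, together with Theorems 2 and 3.

In (III), $\nu_\infty\sigma\asymp K^{-\gamma}\asymp e_n^*$, so the positive statements follow from Theorem 2. For the lower bound we use the standard mixture argument. Take $J\asymp e^{-1/\gamma}$ bumps of height $e=ce_n^*$ with disjoint supports. The likelihood ratio of their uniform mixture to the null has second moment at most
$$1+J^{-1}\exp(Cne^{2+1/\gamma}).$$
This tends to one for small $c$, because $ne^{2+1/\gamma}=c^{2+1/\gamma}\log n$ and $J=n^{1/(2\gamma+1)+o(1)}$. The mixture and the null therefore merge in total variation. □
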